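# A Short Proof of McDiarmid's Bound for Decision Trees in Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**—Rutkowski, Pietruczuk, Duda, and Jaworski bounded the deviation from its mean of the difference between the split measures of two attributes, both for information gain and for the Gini index. We prove both theorems by one argument, which needs no case analysis and no estimates on class counts. If one example is given a leaf of its own, the impurity of a split no longer depends on that example, and it drops by at most the impurity of a coin with bias $1/N$. McDiarmid's inequality then gives both theorems in their original generality, with smaller constants.

**Index Terms**—Data streams, decision trees, McDiarmid's bound, conditional entropy, information gain, Gini index

## 1 Introduction

### 1.1 Motivation and Results

A decision tree grown from a data stream must choose each splitting attribute after seeing only $N$ examples. In the scheme of Domingos and Hulten [6], a node is split once the leading attribute is ahead of its rivals by more than

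$$\epsilon=C\sqrt{\frac{\ln(1/\delta)}{2N}},\qquad 0<\delta<1. \tag{1}$$

The usual split measures are not sums of independent terms, so Hoeffding's inequality does not apply to them directly. Rutkowski et al. [11] used McDiarmid's inequality instead. Their main theorem says that, with $K$ classes, the difference of two information gains exceeds its mean by more than $\epsilon$ with probability at most $\delta$, when $C$ equals

$$C_{Gain}(K,N)=6(K\log_2 eN+\log_2 2N)+2\log_2K. \tag{2}$$

Their second theorem says the same for the Gini index with $C=8$. This paper contains the following:

1. A proof of the main theorem from one chain of elementary entropy inequalities (Theorem 1). It works for every $C\ge 2\log_2 eN$, and hence for (2).
2. A proof of the second theorem by the same argument, for every $C\ge4$ (Theorem 2).
3. An example showing that the argument finds the exact bounded-difference constant in both cases.

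As in [11], the examples need not be identically distributed, and the numbers of classes and attribute values are arbitrary.

### 1.2 Decision Trees and Conditional Entropy

Let $Z=(X_1,\dots,X_N)$ be a list of examples. Each consists of one value for every attribute and one of $K$ classes. Attribute $a$ takes values in a finite set $A$. Suppose that $n_v$ examples have value $v\in A$, and that $n_v^j$ of these belong to class $j$. The weighted entropy of $a$ is

$$H_a(Z)=-\sum_{v\in A}\frac{n_v}{N}\sum_{j=1}^K\frac{n_v^j}{n_v}\log_2\frac{n_v^j}{n_v}, \tag{3}$$

where terms with a zero count are omitted. The information gain $Gain_a(Z)$ is the entropy of the class frequencies in $Z$ minus $H_a(Z)$. The quantity to be controlled is therefore

$$f(Z)=Gain_a(Z)-Gain_b(Z)=H_b(Z)-H_a(Z). \tag{4}$$

For random variables with finitely many values, write $H(U)$ for Shannon entropy and $H(U\mid V)=\sum_v\Pr(V=v)H(U\mid V=v)$. Besides nonnegativity, we use two basic facts [3, Ch. 2]:

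$$H(U\mid V,W)\le H(U\mid V)\le H(U), \tag{5}$$

$$H(U,W\mid V)=H(W\mid V)+H(U\mid V,W). \tag{6}$$

The first is Jensen's inequality, since entropy is a concave function of the distribution. The second is the average of $-\log_2$ of the identity $p(u,w\mid v)=p(w\mid v)\,p(u\mid v,w)$.

### 1.3 Earlier Proofs and Related Bounds

The work in both theorems is to bound the effect of replacing one example. In [11] the two proofs occupy separate appendices of an online supplement, which we have not consulted.

The shortest earlier routes known to us follow the counts that change. Antos and Kontoyiannis [2] estimate the increments of $x\log x$ to show that an empirical entropy moves by at most $2(\log_2N)/N$. Writing (4) as a signed sum of four entropies then gives $C=8\log_2N$. De Rosa and Cesa-Bianchi [5] use this decomposition into joint and marginal entropies for two classes and binary splits. They treat the Gini index separately, through harmonic means. Pham et al. [10] obtain the bound $4/N$ for the Gini gain of a binary split with any number of classes, with separate cases according to whether the example changes branch.

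The same question arises in differential privacy. By a separate calculation for each measure, Friedman and Schuster [7] bound the effect of adding a record by $\log_2(N+1)+\log_2e$ for the unnormalized weighted entropy, and by $2$ for its Gini analogue. Nock and Henecka [9] treat general concave two-class measures through perspective functions. The estimates of [7] essentially contain our constants, so our contribution is the proof.

That proof does not locate the changed counts, estimate their increments, or distinguish cases. Its only calculation is the impurity of a single coin. The entropy inequality on which it rests, (9) below, is classical. Using it to compare two nearby distributions is an idea from the continuity bounds of Alicki and Fannes [1] and Winter [12, eq. (1) and Lemma 2]. Its Gini counterpart comes from the chain rule for entropies of degree two [4]. Both are proved where they are needed.

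Section 2 states McDiarmid's inequality. Sections 3 and 4 treat information gain and the Gini index, and Section 5 comments on the scope of the results.

## 2 McDiarmid's Inequality

Call a real function of $Z$ *$c$-stable* if replacing any one example, in any list $Z$, changes its value by at most $c$. Like [11], we use the following standard result.

**McDiarmid's inequality** [8]. *If $X_1,\dots,X_N$ are independent and $g$ is $c$-stable with $c>0$, then for every $\epsilon>0$,*

$$\Pr\big(g(Z)-E[g(Z)]\ge\epsilon\big)\le\exp\left(-\frac{2\epsilon^2}{Nc^2}\right). \tag{7}$$

For $c=C/N$ and $\epsilon$ given by (1), the right side equals $\delta$.

**Remark 1.** The difference of two $c$-stable functions is $2c$-stable. The smallest, or the second smallest, of finitely many $c$-stable functions is $c$-stable. Indeed, if every entry of a list moves by at most $c$, so does its $r$th smallest entry.

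For $N=1$ all gains are zero and there is nothing to prove, so we assume $N\ge2$.

## 3 McDiarmid's Bound for Information Gain

**Theorem 1.** *Let $X_1,\dots,X_N$ be independent, let $a$ and $b$ be any two attributes, and let $f$ be given by (4). Define $\epsilon$ by (1) with any $C\ge2\log_2eN$, for instance $C=C_{Gain}(K,N)$. Then*

$$\Pr\big(f(Z)-E[f(Z)]>\epsilon\big)\le\delta. \tag{8}$$

**Proof.** Fix a list $Z$ and a position $i$. Draw an index $I$ uniformly from $\{1,\dots,N\}$. Let $Y$ be the class of $X_I$, let $S$ be its value of attribute $a$, and let $T$ be the indicator of the event $I=i$. Definition (3) says that $H_a(Z)=H(Y\mid S)$. By (5) and (6),

$$
\begin{aligned}
H(Y\mid S,T)\le H(Y\mid S)&\le H(Y,T\mid S)\\
&=H(Y\mid S,T)+H(T\mid S)\le H(Y\mid S,T)+H(T).
\end{aligned}
\tag{9}
$$

The number $H(Y\mid S,T)$ does not depend on $X_i$. Given $T=1$, the class $Y$ is constant and contributes zero. Given $T=0$, only the other examples are drawn.

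Thus, as $X_i$ varies, $H_a(Z)$ stays in a fixed interval of length

$$H(T)=\frac{\log_2N}{N}+\frac{N-1}{N}\log_2\Big(1+\frac1{N-1}\Big)\le\frac{\log_2eN}{N},$$

where we used $\ln(1+x)\le x$. The same holds for $H_b(Z)$. Hence $f$ is $(C/N)$-stable, and (7) gives (8). □

**Remark 2.** The statement in [11] also mentions the condition $f(Z)>0$, which the proof does not need. One may also let $a$ and $b$ be the best and second-best attributes on $Z$ itself, from any fixed set of candidates. Then $f$ is the second smallest weighted entropy minus the smallest, and (8) still holds by Remark 1.

**Remark 3.** The proof shows that $f$ is $2H(T)$-stable. This is exact whenever there are at least two classes and both attributes have at least two values. Write an example as (value of $a$, value of $b$, class), and let all examples other than $X_i$ equal $(a_1,b_1,k_1)$. Then $X_i=(a_2,b_1,k_2)$ gives $f=H(T)$, while $X_i=(a_1,b_2,k_2)$ gives $f=-H(T)$.

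We now turn to the consequence for splitting. Say that an attribute *wins* if its gain on $Z$ exceeds every other gain by more than $\epsilon$. Call it *suboptimal* if another attribute has a larger expected gain.

**Corollary 1.** *Under the assumptions of Theorem 1:*

1. *If $E[Gain_a(Z)]\le E[Gain_b(Z)]$, then $\Pr(f(Z)>\epsilon)\le\delta$.*
2. *The probability that a suboptimal attribute wins is at most $3\delta$, whatever the number of attributes.*

**Proof.** Part 1 is (8) with $E[f(Z)]\le0$. For part 2, number the attributes $1,\dots,D$ and put

$$F_r=\min_{a>r}H_a(Z)-\min_{a\le r}H_a(Z),\qquad 1\le r<D.$$

By Remark 1, both $F_r$ and $-F_r$ are $(C/N)$-stable, so they satisfy (8). Let $r$ be the first index with $E[F_r]>0$, or $r=D$ if there is none.

A win by an attribute below $r$ forces $F_{r-1}>\epsilon$, while $E[F_{r-1}]\le0$. A win by an attribute above $r$ forces $-F_r>\epsilon$, while $E[-F_r]<0$. Each of these two events therefore has probability at most $\delta$. If $r$ itself is suboptimal, it wins with probability at most $\delta$ by part 1. □

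The constant (2) is more than twice $2\log_2eN$, and doubling $C$ in (1) has the same effect as replacing $\delta$ by $\delta^4$. With the threshold of [11], the probability in part 2 is therefore at most $3\delta^4$, which is below $\delta$ for $\delta\le2/3$.

**Example 1.** Let $N=500{,}000$, $K=3$, and $\delta=0.05$, as in [11, Example 1]. The constant (2) gives $\epsilon\approx0.8472$, whereas $C=2\log_2eN$ gives $\epsilon\approx0.0705$.

**Example 2.** Let $f(Z)=2.28885$, $K=8$, and $\delta=0.05$, as in [11, Example 2]. With (2), the test $f(Z)>\epsilon$ requires $327{,}742$ examples. With $C=2\log_2eN$ it requires $63$, since $\epsilon\approx2.2994$ at $N=62$ and $\epsilon\approx2.2882$ at $N=63$.

## 4 McDiarmid's Bound for Gini Index

Partition the values of attribute $a$ into two nonempty sets $A_1$ and $A_2$. Suppose that $n_l$ examples have their value in $A_l$, and that $n_l^j$ of these belong to class $j$. Omitting empty branches, define

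$$Gini_{A_1}(Z)=\sum_{l=1}^2\frac{n_l}{N}\bigg(1-\sum_{j=1}^K\Big(\frac{n_l^j}{n_l}\Big)^2\bigg),\qquad Gini_a(Z)=\min_{A_1}Gini_{A_1}(Z). \tag{10}$$

The difference between the Gini gains of $a$ and $b$ is

$$f(Z)=Gini_b(Z)-Gini_a(Z). \tag{11}$$

For a random variable $U$, let $G(U)=1-\sum_u\Pr(U=u)^2$. This is the probability that two independent copies of $U$ differ. Put $G(U\mid V)=\sum_v\Pr(V=v)G(U\mid V=v)$. Since $G$ is a concave function of the distribution, (5) holds with $G$ in place of $H$.

**Theorem 2.** *Let $X_1,\dots,X_N$ be independent, let $a$ and $b$ be any two attributes, and let $f$ be given by (11). Define $\epsilon$ by (1) with any $C\ge4$, for instance $C=8$. Then*

$$\Pr\big(f(Z)-E[f(Z)]>\epsilon\big)\le\delta. \tag{12}$$

**Proof.** For any pair $(Y,T)$ with an independent copy $(Y',T')$,

$$G(Y)=\Pr(Y\ne Y')\le\Pr(T\ne T')+\sum_t\Pr(T=t)^2\,G(Y\mid T=t)\le G(T)+G(Y\mid T). \tag{13}$$

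Now take $I$, $Y$, and $T$ as in the proof of Theorem 1. Let $S$ record which of $A_1,A_2$ contains the value of $a$ in $X_I$, so that $Gini_{A_1}(Z)=G(Y\mid S)$. Apply (13) conditionally on each value of $S$, average, and use (5) for $G$. This gives

$$G(Y\mid S,T)\le G(Y\mid S)\le G(Y\mid S,T)+G(T\mid S)\le G(Y\mid S,T)+G(T).$$

As before, $G(Y\mid S,T)$ does not depend on $X_i$. Hence every $Gini_{A_1}$ is $G(T)$-stable, where $G(T)=2(N-1)/N^2\le2/N$. By Remark 1, so is the minimum $Gini_a$, and likewise $Gini_b$. Thus $f$ is $(4/N)$-stable, and (7) gives (12). □

Remarks 2 and 3 carry over with $G$ in place of $H$. In particular, the bounded-difference constant $2G(T)=4(N-1)/N^2$ is exact.

**Corollary 2.** *Under the assumptions of Theorem 2, both parts of Corollary 1 hold for Gini gain.*

**Proof.** Replace $H_a$ by $Gini_a$ in the proof of Corollary 1. □

**Example 3.** Let $f(Z)=0.354$ and $\delta=0.025$, as in [11, Example 4]. With $C=4$, the test $f(Z)>\epsilon$ becomes $N>8\ln 40/0.354^2\approx235.5$. So $236$ examples suffice, compared with $942$ for $C=8$.

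## 5 Final Remarks

Both bounds of [11] follow from one observation: asking whether an example is the $i$th one removes no more impurity than the answer itself has. The smaller thresholds can be substituted directly into the McDiarmid Tree algorithm of [11]. Since the bounded-difference constants are exact, a substantial further improvement needs more than the worst-case differences used in (7).

Like the original theorems, these results concern a fixed $N$ and deviations from the expected empirical gain. Passing to the gain of the underlying distribution requires a bias term, and testing repeatedly as examples arrive requires a further correction. Both questions are studied in [5].
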